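# SUPERLINEAR LOWER BOUNDS FOR STOCHASTIC PHASE RETRIEVAL WITH RANDOM ACCESS AND NEAR-LINEAR MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic phase retrieval methods recover an $n$-dimensional signal from $m$ Gaussian quadratic equations. They keep a few vectors in memory, read one equation per iteration, and reuse equations many times. This paper limits what any such method can achieve on a random signal, whatever its update rule. Suppose that $m=O(n)$ and that the memory has $n\,\mathrm{polylog}\,n$ bits. Even if every equation is chosen adaptively, reducing the error by a small factor $\epsilon$ takes $\Omega(n\min\{\log(1/\epsilon),\log n/\log\log n\})$ iterations. This matches the known linear rate for real signals, given a large enough ratio $m/n$, a good initial point and $\epsilon\ge n^{-1/\log\log n}$. If the order of the equations depends only on the measured amplitudes and on independent randomness, then merely finding a vector correlated with the signal takes $\Omega(n\sqrt{\log n/\log\log n})$ iterations. In both settings, $O(n)$ iterations require $n^{1+\Omega(1)}$ bits. The lower bounds are unconditional and hold for the real and complex designs.

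*Index Terms*— Phase retrieval, Stochastic algorithms, Sampling rule, Time–space tradeoff.

## 1. INTRODUCTION

Large phase retrieval problems are commonly solved one equation at a time. Examples are Stochastic Smoothing Phase Retrieval (SSPR) [1], incremental reshaped Wirtinger flow [2], stochastic truncated amplitude flow [3] and the randomized Kaczmarz method [4]. These methods store $O(n)$ numbers and work with $m=O(n)$ equations. They first compute a spectral initial point, which takes $O(\log n)$ passes of the power method [5]. They then refine it, typically in $O(n\log(1/\epsilon))$ iterations. Pinilla, Bacca, Tourneret and Arguello [1] close by asking for a better smoothing schedule and about the effect of the distribution of the sampled index $k_t$. Both questions lead to a more basic one: can any update rule, combined with any sampling rule, remove these logarithmic factors?

The memory lower bounds known for such problems concern data streams. Following Raz [6], Sharan, Sidford and Valiant [7] proved that one-pass linear regression with subquadratic memory needs $\Omega(n\log\log(1/\epsilon))$ samples. Recent work bounds the information retained from successive blocks of exact Gaussian measurements [8] and treats other streaming statistical problems [9]. Bounds for several passes over a fixed stream appear in [10, 11, 12].

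These results do not cover SSPR, which samples with replacement from $O(n)$ equations, so that different periods of a run read overlapping sets. For general random access, bounds that count output symbols [13] become trivial once the memory can hold the answer. The superlinear bounds of [14, 15] concern specific decision problems and fix most of the input. Here, most of the equations already determine the signal.

This paper proves superlinear lower bounds for both stages under random access. Theorem 3.2 treats refinement with fully adaptive sampling. Theorem 3.4 treats initialization when the sampling depends only on the amplitudes and on independent randomness. We know of no earlier superlinear bound for either task in these models. The price of random access is the memory range: the bounds are superlinear for $n^{1+o(1)}$ bits, whereas several streaming bounds tolerate nearly $n^2$ bits.

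Both proofs remove one period of the run at a time. We run $r$ copies of the algorithm on signals that the first period cannot distinguish. The copies then share one memory state, so guessing it costs only a fraction $1/r$ of the memory per copy. This kind of amortization comes from multiparty communication complexity, in particular from Viola and Wigderson's bound for pointer jumping [16]. The repeated copying also resembles the argument of Babai, Nisan and Szegedy [17]. The new difficulty is that the copied signals may collapse onto each other. We control this through negative moments of the volume that they span.

## 2. PROBLEM STATEMENT

We write $\|\cdot\|$ for the Euclidean or operator norm, and $A_B$ for the rows of $A$ indexed by $B$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. The distance up to a global phase is $d(w,w')=\min_\theta\|e^{\mathrm i\theta}w-w'\|$.

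The data are $m\ge n$ equations

$$y_k=|\langle a_k,x\rangle|^2,\qquad k=1,\dots,m. \tag{1}$$

The vectors $a_k$ are i.i.d. $\mathcal N(0,I_n)$ (real design) or $\mathcal{CN}(0,I_n)$ (complex design), independent of $x$. The amplitudes are $q_k=\sqrt{y_k}$.

**Definition 2.1.** *$(S,T)$-algorithm:* The algorithm has a random seed $\omega$ of unlimited size, independent of the signal and the data. It has a state $s_t\in\{0,1\}^S$, with $s_0=0$. At iteration $t=1,\dots,T$ it selects an index $k_t$ and sets

$$s_t=f_t(\omega,s_{t-1},k_t,a_{k_t},y_{k_t}).$$

It returns $\hat x=f(\omega,s_T)$. All maps are arbitrary Borel functions. The sampling is *adaptive* if $k_t$ is a function of $(t,\omega,s_{t-1})$. It is *amplitude-driven* if $(k_1,\dots,k_T)$ is a function of $(\omega,y_1,\dots,y_m)$.

Computation is free, and the current equation is seen exactly. Uniform sampling, random reshuffling and cyclic order belong to both classes. The methods of [1–4], run with $\mathrm{polylog}\,n$ bits per number, have $S=n\,\mathrm{polylog}\,n$. A full gradient or a power step counts as $m$ iterations.

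## 3. LOWER BOUNDS FOR STOCHASTIC PHASE RETRIEVAL

**Definition 3.1.** *Volume:* For a real matrix $X$ with columns $x_1,\dots,x_R$, let

$$\mathrm{vol}(X)=\det(X^TX)^{1/2}=\prod_{h=1}^R\mathrm{dist}\big(x_h,\mathrm{span}(x_1,\dots,x_{h-1})\big). \tag{2}$$

For square $G$ and $\|P\|\le1$, the following facts are standard:

$$\mathrm{vol}(XG)=|\det G|\,\mathrm{vol}(X),\qquad \mathrm{vol}(PX)\le\mathrm{vol}(X),\qquad \mathrm{vol}([X,X'])\le\mathrm{vol}(X)\,\mathrm{vol}(X'). \tag{3}$$

From now on, real sampling vectors are written as rows.

### 3.1. Speed of Convergence

The first bound is proved for linear equations with several right-hand sides. Let $n\ge24$ and $\nu=\lfloor n/6\rfloor$, so that $\nu\ge n/8$. Fix *windows* $B_1,\dots,B_K\subset\{1,\dots,2m\}$ of size $2\nu$. They may overlap arbitrarily.

**Definition 3.2.** *Protocol:* In the linear problem of size $(N,R)$, the matrix $A$ has $2m$ independent rows $a_i$, uniform on the unit sphere of $\mathbb R^N$. Independently, $X\in\mathbb R^{N\times R}$ has independent columns, uniform in the unit ball. Record $i$ is $(a_i,a_iX)$.

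A protocol visits a list of windows in order. At each window it computes an $s$-bit message from an independent seed, the previous message and the records in that window. It returns a matrix $\hat X$ computed from the seed and the last message. Its *value* is $\mathbb E\,\mathrm{vol}(\hat X-X)^{-\nu}\in[0,\infty]$. Let $\Phi_j(N,R,s)$ be the supremum of the values of protocols that visit $B_{j+1},\dots,B_K$.

The next lemma trades one window for more right-hand sides.

**Lemma 3.1.** *(Window elimination): Let $r\ge1$ be an integer, $R'=rR$ and $N'=N-R'$. If $N\le n$, $R'\le\nu$ and $N'\ge4\nu$, then*

$$\Phi_{j-1}(N,R,s)^r\le 2^{\,s+3nR'}\,\Phi_j(N',R',rs). \tag{4}$$

*Proof.* See Appendix A. □

**Theorem 3.2.** *(Refinement): Let $n\ge24$, let $z_0$ be a known vector, and let $\tau>0$ and $0<\epsilon\le1$. Let $x\sim\mathcal N(z_0,\tau^2I_n/n)$ in the real design, or $x\sim\mathcal{CN}(z_0,\tau^2I_n/n)$ in the complex design. Suppose that an adaptive $(S,T)$-algorithm achieves $d(\hat x,x)\le\epsilon\tau$ with probability at least $1/10$. Then, with $K=\lceil 8T/n\rceil$,*

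$$\log\frac1\epsilon\le CK\left(\log\frac{2m}{n}+\frac{S}{n^{1+1/K}}\right). \tag{5}$$

*Proof.* See Appendix B. □

For $z_0=0$ the signal is a centered Gaussian vector, and $\epsilon$ is essentially the relative error. For $\tau\ll\|z_0\|$, the algorithm receives a good initial point for free.

### 3.2. Initialization

The second bound uses the loss of the signs. Put $\ell=\log n$, and let $dx$ denote the uniform probability measure on the unit sphere of $\mathbb R^n$. Fix bounded intervals $I_i\subset[0,\infty)$ of positive length, and set $\theta_i=(\sup I_i)^2$. With $g\sim\mathcal N(0,1)$, define

$$L_i(\sigma)=\frac{\mathbf 1\{|\sigma|\in I_i\}}{\mathbb P(|g|\in I_i)},\qquad L_B(x,A)=\prod_{i\in B}L_i(a_ix).$$

Write $\mathbb P_0,\mathbb E_0$ for the law under which the rows are independent standard Gaussian vectors. Conditionally on $q_i\in I_i$ for all $i$, the pair $(x,A_B)$ has density $L_B$ with respect to $dx\otimes\mathbb P_0$. We call this the *planted law*.

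**Definition 3.3.** *Spread window:* The matrix $A_B$ is spread if every subspace $V$ of dimension at most $n^{1/4}$ satisfies

$$\int \mathrm{dist}(x,V)^{-n/\ell^7}L_B(x,A)\,dx\le\exp(n^{4/5}). \tag{6}$$

**Lemma 3.3.** *There is $c_0>0$ such that the following holds for large $n$. If $\max_{i\in B}\theta_i\le3\ell$ and $\sum_{i\in B}(1+\theta_i^2)\le c_0n$, then $A_B$ is spread with planted probability $1-O(1/n)$.*

*Proof.* See Appendix C. □

**Theorem 3.4.** *(Initialization): For every $\alpha\ge1$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\le\alpha n$ and $S\ge n$. Let $x$ be uniform on the real or complex unit sphere, according to the design. Suppose that an amplitude-driven $(S,T)$-algorithm returns a unit vector with $|\langle\hat x,x\rangle|\ge1/\log n$ with probability at least $1/10$. Then, with $K=\lceil T/(\delta n)\rceil$,*

$$S\ge n^{1+1/(5K)}(\log n)^{-15K}. \tag{7}$$

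*Proof.* See Appendix D. □

## 4. CONSEQUENCES AND COMPARISON WITH KNOWN ALGORITHMS

### 4.1. Number of Iterations

If $m$ and $T$ are $O(n)$, then $K$ is bounded. In that case (7) forces $S\ge n^{1+\Omega(1)}$, and so does (5) once $\epsilon$ is a small enough constant. For near-linear memory we obtain the following bounds.

**Corollary 4.1.** *Fix $\alpha,b\ge1$. There are $c,\epsilon_0>0$, depending on them, such that the following holds for large $n$ and $S\le n(\log n)^b$.*

1. *In Theorem 3.2, if $m\le\alpha n$ and $\epsilon\le\epsilon_0$, then $T\ge cn\min\{\log(1/\epsilon),\log n/\log\log n\}$.*2. *In Theorem 3.2, if $m\le n^b$ and $\epsilon=1/n$, then $T\ge cn\log n/\log\log n$.*
3. *In Theorem 3.4, $T\ge cn\sqrt{\log n/\log\log n}$.*

*Proof.* In each case we bound $K$ from below. Once $K\ge2$, this gives $T\ge cKn$.

For part 1, suppose that $K\le\log n/(b\log\log n)$. Then $S\le n^{1+1/K}$, and (5) gives $K\ge c\log(1/\epsilon)$.

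For part 2, assume $T\le n\log n$. Keep a table of the distinct indices requested so far, and answer the $i$-th distinct index with equation $i$. The equations are i.i.d. given $x$, so the law of $(x,\hat x)$ is unchanged. The new algorithm uses at most $n\log n$ equations and $O(n\log^2n)$ additional bits. Now (5) gives $K\ge c\log n/\log\log n$.

For part 3, (7) gives $\log n\le5K(15K+b)\log\log n$. □

### 4.2. Optimality of the Linear Rate

The following upper bound is a finite-precision form of the known local convergence of amplitude flow [2].

**Proposition 4.2.** *There are $\alpha_0,\beta_0>0$ with the following property. In the real setting of Theorem 3.2, let $m\ge\alpha_0n$, $\tau\le\beta_0\|z_0\|$ and $\epsilon\le1/2$. Then an algorithm with $S=O(n\log(n/\epsilon))$ and $T=O(n\log(1/\epsilon))$ achieves $d(\hat x,x)\le\epsilon\tau$ with probability $1-o(1)$.*

*Proof.* See Appendix E. □

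In this setting, suppose also that $m=O(n)$, $Cn\log n\le S\le n\,\mathrm{polylog}\,n$ and $n^{-1/\log\log n}\le\epsilon\le\epsilon_0$. Then the optimal number of iterations is

$$\Theta\big(n\log(1/\epsilon)\big).$$

No loss function, smoothing schedule, momentum term or adaptive distribution of $k_t$ improves it by more than a constant factor.

## 5. CONCLUSION

With $O(n)$ equations and near-linear memory, no adaptive sampling rule reaches vanishing relative error in $O(n)$ iterations. No amplitude-driven rule even finds a correlated initial point in that time.

Three gaps remain. The refinement bound stops growing at $n\log n/\log\log n$. The initialization bound is below the $O(n\log n)$ cost of the power method, and it does not cover adaptive sampling. Finally, neither theorem is superlinear for $S=n^{1+c}$ with fixed $c>0$, because each eliminated window multiplies the number of copies.

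## A. PROOF OF LEMMA 3.1

**A moment bound.** Let $D\le n$ and $D-R\ge2\nu$. Let $Y\in\mathbb R^{D\times R}$ have independent columns, uniform in the unit ball. Then every fixed $Y_0\in\mathbb R^{D\times R}$ satisfies

$$\mathbb E\,\mathrm{vol}(Y-Y_0)^{-\nu}\le2^{nR/2}. \tag{8}$$

To see this, let $F$ be an affine subspace of dimension less than $R$, and let $v_D$ be the volume of the unit ball of $\mathbb R^D$. The points of that ball within distance $t$ of $F$ occupy volume at most

$$t^{2\nu}v_{2\nu}v_{D-2\nu}\le t^{2\nu}2^{D/2}v_D,$$

because a product of two unit balls lies in a ball of radius $\sqrt2$. A uniform point $y$ of the ball therefore satisfies

$$\mathbb E\,\mathrm{dist}(y,F)^{-\nu}\le\int_0^\infty\min\{1,2^{n/2}u^{-2}\}\,du=2^{1+n/4}\le2^{n/2}.$$

Applying this to the factors of (2), one at a time, proves (8).

**Step 1: copies with a common first message.** Take a protocol of value $\Phi$ that visits $B_j,\dots,B_K$, and put $B=B_j$. Let $\Psi(\omega,A,X)=\mathrm{vol}(\hat X-X)^{-\nu}$. This is defined for every matrix $X$.

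Let $X_0\in\mathbb R^{N\times R}$ have independent columns, uniform in the ball of radius $2$, independent of everything else. Given $A$, let $Y_1,\dots,Y_r\in\mathbb R^{N\times R}$ have independent columns, uniform in the unit ball of $\ker A_B$. Almost surely this kernel has dimension $D=N-2\nu$.

Given $(\omega,A,Y_1)$, each column of $X_0+Y_1$ is uniform in a ball of radius $2$ that contains the unit ball. Hence $\Phi\le2^{nR}\,\mathbb E\Psi(\omega,A,X_0+Y_1)$. The $Y_b$ are i.i.d. given $(\omega,A,X_0)$, so Jensen's inequality yields

$$\Phi^r\le2^{nR'}\,\mathbb E\prod_{b=1}^r\Psi(\omega,A,X_0+Y_b).$$

Since $A_BY_b=0$, all $r$ runs produce the same message at $B$.

For a fixed string $M\in\{0,1\}^s$, let $\hat X_b^M$ be the output of run $b$ when that message is replaced by $M$. Put

$$Y=[Y_1,\dots,Y_r],\qquad \hat Y^M=[\hat X_1^M-X_0,\dots,\hat X_r^M-X_0].$$

By (3), the product above is at most $\sum_M\mathrm{vol}(\hat Y^M-Y)^{-\nu}$. So for some $M$, the matrix $\hat Y=\hat Y^M$ satisfies

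$$\Phi^r\le2^{s+nR'}\,\mathbb E\,\mathrm{vol}(\hat Y-Y)^{-\nu}. \tag{9}$$

The matrix $\hat Y$ is computed from the records $(a_i,a_iY)$ by a protocol that visits $B_{j+1},\dots,B_K$. Its messages have $rs$ bits. Its seed $(\omega,X_0)$ is independent of $(A,Y)$. It remains to replace the law $\mathsf P$ of $(A,Y)$ by that of Definition 3.2.

**Step 2: the law of the copies.** We use two classical formulas [19, Theorems 2.1.14 and 5.1.3], valid for $D\ge p$.

- If a $D\times p$ matrix $Y$ has density $\varphi(Y^TY)$, then $Q=Y^TY$ has density proportional to $(\det Q)^{(D-p-1)/2}\varphi(Q)$.
- The off-diagonal entries of the Gram matrix $Q$ of $p$ independent uniform unit vectors in $\mathbb R^D$ have density proportional to $(\det Q)^{(D-p-1)/2}$.

We also use that a rotation-invariant law of a tuple of vectors is determined by the law of its Gram matrix.

Let $p(H)$ be the probability density proportional to $|\det H|^{D-R'}$ on the $R'\times R'$ matrices whose columns have norm at most one. By the first formula, under $\mathsf P$ we may write $Y=OH$. Here $O$ is a uniform orthonormal $R'$-frame in $\ker A_B$, and $H\sim p$ is independent of $(A,O)$. Since $D-R'\ge2\nu$, (8) gives

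$$\mathbb E|\det H|^{-\nu}\le2^{nR'/2}. \tag{10}$$

Define a second law $\mathsf P'$ by first drawing $O$ uniformly among the orthonormal $R'$-frames in $\mathbb R^N$. Then draw the rows in $B$ as independent uniform unit vectors orthogonal to $O$. The other rows and $H$ are drawn as before, and $Y=OH$.

Under both laws, $(A_B^T,O)$ is rotation invariant. The matrix $A_BA_B^T$ is the Gram matrix of uniform unit vectors in dimension $N$ under $\mathsf P$, and in dimension $N'$ under $\mathsf P'$. By the second formula,

$$\frac{d\mathsf P'}{d\mathsf P}=\frac{\mathrm{vol}(A_B^T)^{-R'}}{\mathbb E_{\mathsf P}\,\mathrm{vol}(A_B^T)^{-R'}}.$$

The numerator is at least one. Shortening columns only decreases the volume, so (8) with $Y_0=0$ also holds for uniform unit columns. Since $R'\le\nu$, Jensen's inequality bounds the denominator by $(2^{n\nu})^{R'/\nu}$. Therefore

$$\mathsf P\le2^{nR'}\,\mathsf P'. \tag{11}$$

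**Step 3: simulation, one record at a time.** Let $(A',Z)$ be a linear problem of size $(N',R')$. Add the following independent variables to the seed:

- a uniform orthogonal $N\times N$ matrix $U$;
- a matrix $\Lambda\sim p$;
- standard Gaussian rows $c_i\in\mathbb R^{R'}$;
- $\chi_{N'}$ variables $\rho_i$.

The rows $g_i=\rho_ia_i'$ are standard Gaussian. Define

$$V=\begin{pmatrix}Z\\ I_{R'}\end{pmatrix},\qquad
\tilde a_i=\begin{cases}(g_i,-g_iZ),& i\in B,\\ (g_i,c_i),& i\notin B,\end{cases}\qquad
a_i=\frac{\tilde a_iU^T}{\|\tilde a_i\|},\qquad Y=UV\Lambda.$$

The row $a_iY$ is zero for $i\in B$, and equals $(g_iZ+c_i)\Lambda/\|\tilde a_i\|$ otherwise. Thus $(a_i,a_iY)$ is a function of the seed and of the single record $(a_i',a_i'Z)$. This is why overlaps between windows cause no difficulty.

Let $\mathsf Q_Z$ be the law of the simulated $(A,Y)$ given $Z$, and let $G=(I+Z^TZ)^{1/2}$. Then $\|G^{-1}\|\le1$ and $\det G=\mathrm{vol}(V)\le2^{R'/2}$. Moreover $Y=O\,(G\Lambda)$, where $O=UVG^{-1}$ is a uniform frame. The law $\mathsf Q_Z$ differs from $\mathsf P'$ in two ways.

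First, $G\Lambda$ replaces $H$. Its density at $H$ is

$$(\det G)^{-R'}p(G^{-1}H)\ge(\det G)^{-D}p(H).$$

Second, a standard Gaussian row in $V^\perp$ has the form $(g,-gZ)$, where $g$ has density $\det G\cdot e^{-\|gZ\|^2/2}\le\det G$ with respect to the standard Gaussian law. This correction applies to each of the $2\nu$ rows in $B$.

Together these give, for every $Z$,

$$\mathsf P'\le(\det G)^{D+2\nu}\,\mathsf Q_Z\le2^{nR'/2}\,\mathsf Q_Z. \tag{12}$$

Run the protocol for $\hat Y$ on the simulated records, and return the first $N'$ rows of $U^T\hat Y\Lambda^{-1}$ as $\hat Z$. By (3),

$$\mathrm{vol}(\hat Y-Y)^{-\nu}\le|\det\Lambda|^{-\nu}\,\mathrm{vol}(\hat Z-Z)^{-\nu}.$$

For each fixed $\Lambda$, this is a protocol for the problem of size $(N',R')$. By (10), the right side therefore has expectation at most $2^{nR'/2}\Phi_j(N',R',rs)$. Combining this with (9), (11) and (12) proves (4). □

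## B. PROOF OF THEOREM 3.2

**Step 1: eliminating all windows.** We claim that, for any windows,

$$\log_2\Phi_0(n,1,S)\le K\left(3n+\frac{2S}{\nu^{1/K}}\right)+\frac n2. \tag{13}$$

If $\nu^{1/K}<2$, sum over the last message and apply (8). This gives the bound $S+n/2$, which implies (13).

Otherwise, let

$$r=\lfloor\nu^{1/K}\rfloor\ge2,\qquad R_j=r^j,\qquad N_j=n-(R_1+\dots+R_j).$$

Then $R_j\le\nu$ and $N_j\ge n-2\nu\ge4\nu$. Put $\phi_j=R_j^{-1}\log_2\Phi_j(N_j,R_j,R_jS)$. Lemma 3.1 gives

$$\phi_{j-1}\le\phi_j+3n+S/r.$$

When no window is left, the output is independent of $X$, so (8) gives $\phi_K\le n/2$. This proves (13).

**Step 2: from quadratic to linear equations.** Write $x=z_0+2\tau(u+\mathrm iv)$ with $u,v$ real, where $v=0$ in the real design. Put $v$ in the seed. Each equation (1) can then be generated from at most two linear records for $u$. These supply the directions of the real and imaginary parts of the sampling vector, and the seed supplies their lengths.

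By Chebyshev's inequality, with probability at least $1/20$ both $d(\hat x,x)\le\epsilon\tau$ and $\|x-z_0\|\le2\tau$ hold. On this event, the best phase multiple of $\hat x$ lies within $3\tau$ of $z_0$. The part of the circle $\{e^{\mathrm i\theta}\hat x\}$ in that ball is an arc of length at most $6\pi\tau$. It has an $\epsilon\tau$-net of at most $11/\epsilon$ points.

Choose a point $w$ of this net at random, and return $\hat u=\mathrm{Re}(w-z_0)/(2\tau)$. If the arc is empty, return $0$. With probability at least $\epsilon/220$, we then have $\|u\|\le1$ and $\|\hat u-u\|\le\epsilon$.

The density of $u$ is at most $(4n/\pi)^{n/2}$, and $v_n\le(2\pi e/n)^{n/2}$. So on the unit ball this density is at most $5^n$ times the uniform density. If $u$ is instead uniform in the unit ball, the same procedure therefore satisfies

$$\mathbb E\|\hat u-u\|^{-\nu}\ge 5^{-n}\epsilon^{1-\nu}/220. \tag{14}$$

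**Step 3: removing adaptivity.** Cut the run into $K$ periods of at most $\nu$ iterations. Each period reads at most $2\nu$ linear records.

For each list of windows $(B_1,\dots,B_K)$, define a protocol that simulates period $j$ using $B_j$. It sends the zero message if a record outside $B_j$ is requested. For every input and seed, at least one of these protocols reproduces the true run. Hence

$$\mathbb E\|\hat u-u\|^{-\nu}\le\binom{2m}{2\nu}^K\max_{B_1,\dots,B_K}\Phi_0(n,1,S).$$

Combine this with (13) and (14). Since $\binom{2m}{2\nu}\le(8em/n)^{2\nu}$, $\nu^{1/K}\ge n^{1/K}/8$ and $\nu-1\ge cn$, we obtain (5). □

## C. PROOF OF LEMMA 3.3

Put $\mu(dx)=L_B(x,A)\,dx$ and $u(X)=-\log\mathrm{vol}(X)$. All subspaces below have dimension at most $n^{1/4}$.

If $\dim V=l\ge1$, then $\mathrm{dist}(x,V)^2$ has the $\mathrm{Beta}((n-l)/2,l/2)$ law under $dx$. Therefore

$$\int\mathrm{dist}(x,V)^{-n/2}dx=\frac{\Gamma(n/2)\,\Gamma(n/4-l/2)}{\Gamma(n/2-l/2)\,\Gamma(n/4)}\le2^l. \tag{15}$$

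For unit vectors $x_1,\dots,x_p$ with invertible Gram matrix $Q$,

$$\mathbb E_0\prod_{h=1}^pL_i(a_ix_h)=(\det Q)^{-1/2}\,\mathbb E\exp\big(\tfrac12\sigma^T(I-Q^{-1})\sigma\big). \tag{16}$$

Here the coordinates of $\sigma$ are independent copies of $g$ conditioned on $|g|\in I_i$. They are symmetric and bounded by $\sqrt{\theta_i}$.

**Step 1: two samples.** This step is a second-moment computation of the kind used in [18]. For $p=2$ and $\rho=\langle x_1,x_2\rangle$, the exponent in (16) is

$$\frac{2\rho\sigma_1\sigma_2-\rho^2(\sigma_1^2+\sigma_2^2)}{2(1-\rho^2)}\le\rho\sigma_1\sigma_2.$$

So (16) is at most $(1-\rho^2)^{-1/2}e^{\rho^2\theta_i^2/2}\le(1-\rho^2)^{-(1+\theta_i^2)/2}$. For $c_0\le1/4$, (15) then gives

$$\mathbb E_0\Xi\le2,\qquad\text{where}\quad \Xi=\iint(1-\langle x,x'\rangle^2)^{-n/8}\mu(dx)\mu(dx').$$

The planted density of $A_B$ is the total mass of $\mu$, whose square is at most $\Xi$. By the Cauchy–Schwarz inequality, an event $\mathcal E$ for $A_B$ has planted probability at most $\sqrt{2\mathbb P_0(\mathcal E)}$.

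**Step 2: many samples.** Let $\vartheta=\ell^{-3}$. For $p\le n^{1/4}$, put

$$\Xi_p=\mu^{\otimes p}\{X:\vartheta\le u(X)\le2\vartheta\}.$$

The eigenvalues of the Gram matrix $Q$ sum to $p$, so

$$\sum_\lambda(\lambda-1-\log\lambda)=2u(X). \tag{17}$$

On the set that defines $\Xi_p$, it follows that $\|I-Q^{-1}\|_F^2\le C\vartheta$. Also $\mathrm{tr}(I-Q^{-1})\le0$, so the exponent in (16) has nonpositive mean.

The Hanson–Wright inequality [20] implies that

$$\mathbb E\exp(\sigma^TM\sigma-\mathbb E\sigma^TM\sigma)\le\exp(C\theta_i^2\|M\|_F^2)\qquad\text{whenever }\theta_i\|M\|_F\le c.$$

This applies because $\ell\sqrt\vartheta\to0$. Hence (16) is at most $\exp(C\vartheta(1+\theta_i^2))$ on that set. By (2), (15) and Markov's inequality, the set has uniform measure at most $2^{p^2}e^{-n\vartheta/2}$. For small $c_0$ we obtain $\mathbb E_0\sum_p\Xi_p\le e^{-n\vartheta/3}$.

Consequently, with planted probability $1-O(1/n)$,

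$$\Xi\le n^2,\qquad \sum_{p\le n^{1/4}}\Xi_p\le e^{-n\vartheta/4}. \tag{18}$$

We show that (18) implies (6). Note that $\mu$ then has mass at most $n$.

**Step 3: caps.** Let $w$ be the $\mu$-mass of a cap $\{\langle v,x\rangle\ge\sqrt\rho\}$, where $\|v\|=1$ and $0<\rho\le1$. Two independent samples from $\mu$ conditioned on the cap have mean inner product at least $\rho$. Their inner product is thus at least $\rho/2$ with probability at least $\rho/2$. By (18),

$$w^2(\rho/2)e^{n\rho^2/32}\le n^2.$$

Using a $1/2$-net of the unit sphere of $V$, the set $\{\|P_Vx\|^2\ge4\rho\}$ is covered by $5^{\dim V}$ such caps. In particular, for every $V$,

$$\mu\{\|P_Vx\|^2\ge\vartheta\}\le w_0:=e^{-cn/\ell^6}. \tag{19}$$

We now improve the cap bound for $\rho\ge n^{-1/5}$. Suppose that $w\ge2w_0$, and let $p=\lceil2/\rho\rceil\le n^{1/4}$. Draw $x_1,\dots,x_p$ successively. Draw each from $\mu$ conditioned on the cap and on $\|P_Vx\|^2<\vartheta$, where $V$ is the span of its predecessors. By (19), each conditioning event has mass at least $w/2$.

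Each new point increases $u$ by at most $\vartheta$. The final Gram matrix has an eigenvalue at least $p\rho\ge2$, so by (17) the final value of $u$ exceeds $2\vartheta$. Hence some initial segment has $u\in[\vartheta,2\vartheta]$. This gives

$$1\le\sum_{p'\le p}(2/w)^{p'}\,\Xi_{p'}.$$

By (18), this forces $w<2$, and then $w\le2e^{-n\vartheta/(4p)}$. Whether or not $w\ge2w_0$, we conclude that $w\le2e^{-c\rho n/\ell^6}$. Covering by caps again,

$$\mu\{\|P_Vx\|^2\ge\rho\}\le e^{-c\rho n/\ell^6}\qquad\text{for }\rho\ge4n^{-1/5}. \tag{20}$$

**Step 4: points very close to $V$.** Let $t\le1/64$. Using a $t$-net for $P_Vx$, partition $\{\mathrm{dist}(x,V)\le t\}$ into at most $(3/t)^{\dim V}$ sets of diameter at most $4t$. Since $1-\langle x,x'\rangle^2\le\|x-x'\|^2$, (18) bounds the mass of each set by $n(4t)^{n/8}\le nt^{n/12}$. For large $n$, therefore,

$$\mu\{\mathrm{dist}(x,V)\le t\}\le t^{n/16}. \tag{21}$$

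**Step 5: integration.** Where $\mathrm{dist}(x,V)\ge1/64$, the factor $\mathrm{dist}(x,V)^{-n/\ell^7}$ is at most $\exp(5n\|P_Vx\|^2/\ell^7)$. The region $\|P_Vx\|^2\le4n^{-1/5}$ thus contributes at most $n\exp(20n^{4/5}/\ell^7)$ to (6). By (20) and a dyadic sum, the rest of the region $\mathrm{dist}(x,V)\ge1/64$ contributes at most $1$. By (21), so does the region $\mathrm{dist}(x,V)<1/64$. This proves (6). □

## D. PROOF OF THEOREM 3.4

Since $S\ge n$, (7) is trivial for $K>\ell-2$. Assume $K\le\ell-2$.

**Step 1: reduction to the real design.** Let $x$ be real, let $g_1,\dots,g_{2m}$ be real Gaussian vectors, and put a uniform unitary matrix $U$ in the seed. The signal $Ux$ and the vectors $U(g_{2k-1}+\mathrm ig_{2k})/\sqrt2$ form a complex instance. Each of its measurements is the average of two real ones. Return the real or imaginary part of $U^H\hat x$, chosen at random.

In both designs we thus have a real problem with at most $2\alpha n$ rows. The output has norm at most one, and $|\langle\hat x,x\rangle|\ge1/(2\ell)$ with probability at least $1/20$. Call this event *success*, and fix a seed for which the probability bound holds. Cut the run into $K$ periods, each reading at most $3\delta n$ real rows.

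**Step 2: fixing the amplitudes.** The run is determined by finitely many finite-valued functions. One gives the index sequence from the amplitudes. The others give the final state of a period from its equations, with one function for each index sequence, period and starting state.

Round the amplitudes to dyadic intervals. By martingale convergence, for fine enough intervals each function agrees, with probability arbitrarily close to one, with a function that uses only the rounded amplitudes and the same rows as before. We make these replacements at a total cost of $1/n$ in probability.

With probability $1-o(1)$, the intervals satisfy $\max_i\theta_i\le3\ell$ and $\sum_i\theta_i^4\le C\alpha n$. By the Cauchy–Schwarz inequality, if $\delta=\delta(\alpha)$ is small, every set of at most $3\delta n$ rows then satisfies the hypotheses of Lemma 3.3. Also $\|A\|^2\le C_1n$ with probability $1-o(1)$, where $C_1=C_1(\alpha)$.

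Condition on intervals that satisfy these bounds and for which success and $\|A\|^2\le C_1n$ hold together with probability at least $1/30$. The sets $B_1,\dots,B_K$ read in the periods are now fixed. Let $L(x,A)$ be the product of all the factors $L_i$. Call $A$ *good* if $\|A\|^2\le C_1n$ and every $A_{B_j}$ is spread. By Lemma 3.3, success with a good matrix has planted probability at least $1/40$.

**Step 3: arrays of copies.** Let $r=\lfloor n^{1/(5K)}\rfloor$ and $R_j=r^j\le n^{1/5}$. The array of level $0$ is a single matrix. The array of level $j+1$ consists of $r$ arrays of level $j$. These share all their rows with index in $B_{j+1}$, and share no other rows with each other.

Level $j$ thus consists of matrices $A^1,\dots,A^{R_j}$, in which some rows with equal index are identified. Under $\mathbb E_0$, distinct rows are independent standard Gaussian vectors.

For any such array, any set $J$ of row indices and any linearly independent unit vectors $X=[x_1,\dots,x_{R_j}]$, we claim that

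$$\mathbb E_0\prod_hL_J(x_h,A^h)\,\mathbf 1\{\|A_J^h\|^2\le C_1n\}\le\exp\big(n\ell^2u(X)\big), \tag{22}$$

where again $u=-\log\mathrm{vol}$.

To prove this, let $V$ be the span of $x_1,\dots,x_{h-1}$, and let $t=\mathrm{dist}(x_h,V)$. Weaken the $h$-th indicator to $\|A_J^hP_V\|^2\le C_1n$, and do likewise for every other index. Condition on the projections of all rows onto $V$. This fixes the earlier factors and the $h$-th indicator.

The variables $a_i^hx_h$ are then independent $\mathcal N(\xi_i,t^2)$, with $\xi=A^hP_Vx_h$. With $\sigma$ distributed as one coordinate in (16), the conditional mean of $L_i(a_i^hx_h)$ is

$$t^{-1}\,\mathbb E\exp\left(\frac{\sigma^2}2-\frac{(\sigma-\xi_i)^2}{2t^2}\right)\le t^{-1}\,\mathbb Ee^{\sigma\xi_i}\le t^{-1}e^{\theta_i\xi_i^2/2}.$$

On the indicator, $\sum_{i\in J}\xi_i^2\le C_1n(1-t^2)\le2C_1n\log(1/t)$. The product over $i\in J$ is therefore at most $t^{-2\alpha n-3C_1n\ell}\le t^{-n\ell^2}$. Integrating from the last $h$ to the first proves (22).

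**Step 4: eliminating the periods.** Put

$$\eta_0=\frac{2S}{rn}\ge n^{-1/5},\qquad \eta_j=\ell^{10j}\eta_0.$$

Let $\chi_j(s,x,A)$ indicate that $A$ is good and that the algorithm succeeds when restarted from state $s$ after period $j$. On the array of level $j$, define

$$J_j=\max_{s_1,\dots,s_{R_j}}\int\mathbf 1\{u(X)\le\eta_jR_j\}\;\mathbb E_0\prod_hL(x_h,A^h)\,\chi_j(s_h,x_h,A^h)\,dX,$$

where $dX$ is the product of the uniform measures. We prove by induction that

$$J_j\ge\exp\big(-(j+1)\eta_0nR_j\big). \tag{23}$$

For $j=0$, this holds because $J_0\ge1/40$.

Assume (23) for some $j<K$, and put $R=R_{j+1}$ and $B=B_{j+1}$. Let $W$ be the collection of all rows of the level-$j$ array with index in $B$. For the maximizing states, write $J_j=\mathbb E_0F(W)$. Then $J_j^r\le\mathbb E_0F(W)^r$.

The right side is an integral over the array of level $j+1$ and over $X=[X^1,\dots,X^r]$, subject to $u(X^b)\le\eta_jR_j$ for each $b$. In each of the $r$ subarrays, the states after period $j+1$ are the same functions of $W$. Together they take at most $2^{SR_j}$ values.

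Hence there is one fixed choice of these states for which the integral, with $\chi_{j+1}$ in place of $\chi_j$, is at least

$$2^{-SR_j}J_j^r\ge\exp\big(-(j+\tfrac32)\eta_0nR\big)\ge2\exp\big(-(j+2)\eta_0nR\big). \tag{24}$$

We bound the part of this integral where $u(X)>\eta_{j+1}R$. From each factor $\chi_{j+1}$, keep only the conditions that $A_B^h$ is spread and that $\|A_{B^c}^h\|^2\le C_1n$.

The rows outside $B$ are independent across the subarrays. Integrating them with (22), one subarray at a time, gives a factor of at most $\exp(n\ell^2\eta_jR)$.

Next fix $W$, and use

$$\mathbf 1\{u(X)>\eta_{j+1}R\}\le e^{-n\eta_{j+1}R/\ell^7}\,\mathrm{vol}(X)^{-n/\ell^7}.$$

Integrate the signals one at a time, from the last to the first, using (2) and (6). The part in question is then at most

$$\exp\big(nR(\ell^2\eta_j-\ell^3\eta_j+n^{-1/5})\big)\le\exp\big(-(j+2)\eta_0nR\big).$$

Subtracting this from (24) proves (23) for $j+1$.

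**Step 5: the last level.** At level $K$, the chosen states fix the outputs. Each signal is thus confined to a fixed set of uniform measure at most $2e^{-n/(8\ell^2)}$. Applying (22) to all rows gives

$$J_K\le\exp(n\ell^2\eta_KR_K)\,\big(2e^{-n/(8\ell^2)}\big)^{R_K}.$$

Comparison with (23) yields $\eta_K\ge1/(20\ell^4)$ for large $n$. Since $r\ge n^{1/(5K)}/2$,

$$S=\frac{rn\eta_0}{2}\ge\frac{n^{1+1/(5K)}}{80\,\ell^{10K+4}}\ge n^{1+1/(5K)}\ell^{-15K}.\qquad\square$$

## E. PROOF OF PROPOSITION 4.2

Use only $m=\lceil\alpha_0n\rceil$ equations. Starting from $z_0$, iterate

$$z^+=z-\frac1mA^T\big(Az-q\odot\mathrm{sign}(Az)\big).$$

With $h=z-x$ and $e=q\odot\mathrm{sign}(Az)-Ax$, we have

$$z^+-x=(I-A^TA/m)h+A^Te/m.$$

The vector $e$ is supported on $J=\{k:q_k\le|a_kh|\}$, and $|e_k|\le2|a_kh|$.

Take $\beta$ small and $\alpha_0$ large. By standard Gaussian norm bounds and a union bound, the following hold with probability $1-o(1)$:

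- $\|I-A^TA/m\|\le1/4$;
- at most $\sqrt\beta\,m$ amplitudes are below $\sqrt\beta\,\|x\|$;
- every submatrix with at most $3\sqrt\beta\,m$ rows has norm at most $\sqrt m/20$.

If $\|h\|\le\beta\|x\|$, then $|J|\le\sqrt\beta\,m+\|Ah\|^2/(\beta\|x\|^2)\le3\sqrt\beta\,m$. It follows that $\|z^+-x\|\le\|h\|/2$. For small $\beta_0$, we have $\|z_0-x\|\le2\tau\le\beta\|x\|$ with probability $1-o(1)$.

Each step takes one pass. The vector $z-z_0$ and the partial sums of the update have norm $O(\tau)$. Store them on a grid of mesh $\epsilon\tau/(10m\sqrt n)$. This uses $O(n\log(n/\epsilon))$ bits and adds an error of at most $\epsilon\tau/4$ per pass. After $O(\log(1/\epsilon))$ passes, the error is at most $\epsilon\tau$. □

## F. REFERENCES

[1] S. Pinilla, J. Bacca, J.-Y. Tourneret, and H. Arguello, "A smoothing stochastic phase retrieval algorithm for solving random quadratic systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018.

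[2] H. Zhang, Y. Zhou, Y. Liang, and Y. Chi, "Reshaped Wirtinger flow and incremental algorithm for solving quadratic system of equations," arXiv:1605.07719, 2016.

[3] G. Wang, G. B. Giannakis, and J. Chen, "Solving large-scale systems of random quadratic equations via stochastic truncated amplitude flow," arXiv:1610.09540, 2016.

[4] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," *Information and Inference*, vol. 8, 2019.

[5] Y. Chen and E. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, vol. 70, 2017.

[6] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[7] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

[8] OpenAI, "Localization costs and information growth for exact Gaussian observations," preprint, github.com/openai/math, 2026.

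[9] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[10] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526, 2022.

[11] X. Lyu, A. Tal, H. Wu, and J. Yang, "Tight time-space lower bounds for constant-pass learning," arXiv:2310.08070, 2023.

[12] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770, 2026.

[13] K. Abrahamson, "Time-space tradeoffs for algebraic problems on general sequential machines," *J. Comput. System Sci.*, vol. 43, 1991.

[14] M. Ajtai, "Determinism versus nondeterminism for linear time RAMs with memory restrictions," *J. Comput. System Sci.*, vol. 65, 2002.

[15] P. Beame, M. Saks, X. Sun, and E. Vee, "Time-space trade-off lower bounds for randomized computation of decision problems," *J. ACM*, vol. 50, 2003.

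[16] E. Viola and A. Wigderson, "One-way multiparty communication lower bound for pointer jumping with applications," *Combinatorica*, vol. 29, 2009.

[17] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.*, vol. 45, 1992.

[18] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[19] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[20] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
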